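\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\LA}{\mathit{LA}}
\newcommand{\Valid}{\mathrm{Valid}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\At}{\operatorname{At}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Assertion Checking Modulo Permutation Equations\\ and Shallow Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a complexity dichotomy for checking equality assertions in programs whose operators satisfy a fixed finite set of shallow equations. The programs have assignments, loops and nondeterministic branching, but no guards or procedures. The problem is either Ackermann-complete or in PSPACE, according to a decidable condition on the equations. In the second case it is in polynomial time if the equations contain no constant. One commutative symbol suffices for Ackermann-completeness, as does any other nontrivial permutation equation, idempotency, or nilpotency. We also show that the problem is Ackermann-complete for linear arithmetic with uninterpreted functions. For this theory and for commutativity, it was previously known to be coNP-hard and decidable.
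\end{abstract}

\section{Introduction}

Congruence closure~\cite{DST,NO} is the basic procedure for proving program expressions equal. With verification in mind, Kim and Lynch~\cite{KL} showed that it takes polynomial time modulo a fixed set of \emph{permutation equations} $f(x_1,\ldots,x_n)\approx f(x_{\rho(1)},\ldots,x_{\rho(n)})$, also in the presence of idempotency, nilpotency or unit laws. These equations, like ground equations, are \emph{shallow}: their variables occur at depth at most one. Every fixed finite shallow theory has a polynomial time word problem~\cite{CHJ,Nie}.

A word problem describes one execution path. To verify a program with loops, one must decide whether two variables are equal at the end of \emph{every} path. With branching treated as nondeterministic, this is the assertion checking problem that underlies global value numbering~\cite{Kil}. It takes polynomial time for uninterpreted functions~\cite{GN2,MRS} and for linear arithmetic~\cite{Karr,GT1}. Gulwani and Tiwari proved that it is coNP-hard and decidable for the combination of the two~\cite{GT1} and for commutative functions~\cite{GT2}. They also gave separate sufficient conditions, in terms of unification, for polynomial time, coNP-hardness and decidability~\cite{GT2}. We know of no stronger published lower bound for either theory. For the different class of coherent programs, which may have guards but are restricted in how they recompute terms, verification modulo commutativity is PSPACE-complete~\cite{MMV}.

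In this paper, we prove a dichotomy that covers all finite shallow theories. Call a theory \emph{disjunctive} if some equation that it does not entail becomes true under each of two independent identifications of variables. For a disjunctive shallow theory, assertion checking is Ackermann-complete, so it has no primitive recursive algorithm. For every other shallow theory it is in PSPACE, and in polynomial time if the axioms contain no constant (Theorem~\ref{thm:main}). The PSPACE bound is attained by a set of ground equations.

Among the theories of~\cite{KL}, the disjunctive ones are exactly those with a nontrivial permutation equation, idempotency or nilpotency (Corollary~\ref{cor:kl}). Thus the tractability of these laws on one path does not extend to programs with loops. We also prove Ackermann-completeness for uninterpreted functions combined with linear arithmetic, or with an associative and commutative (AC) symbol (Corollary~\ref{cor:la}).

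Several ideas in the proofs come from earlier work. The lower bound represents a counter by two growing terms, as Jan\v{c}ar~\cite{Jan} did for first-order grammars. It records an illegal decrement in a flag, as in the Ackermann-completeness proof for polynomial automata~\cite{BDSW}. The upper bound uses descent on dimension, as in~\cite{GT1,BDSW}. Unordered trees can be encoded by polynomials~\cite{BPS}, which offers another route to upper bounds for commutativity and AC. We work in the free algebra instead, and treat all shallow theories together with linear arithmetic. The polynomial time algorithm adapts the backward propagation of~\cite{MRS,GT2}. The PSPACE algorithm builds small countermodels by combining linear hashing of terms (cf.~\cite{GN1}) with the basis isolation technique of~\cite{AGKS}.

\section{Preliminaries}

For background on terms and equational theories, see~\cite{BN}. A \emph{theory} is a set $E$ of equations over a signature $\F$, which is finite unless stated otherwise. We write $s\approx_E t$ if $E$ entails $s\approx t$. The theory is \emph{trivial} if $x\approx_E y$ for distinct variables $x,y$. A symbol is \emph{free} if it does not occur in $E$. A term is \emph{flat} if it has depth at most one, and a theory is flat if both sides of all its equations are.

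A variable is \emph{essential} in $t$ if replacing it by a fresh variable changes the $\approx_E$-class of $t$. Equivalent terms have the same essential variables, and inessential variables can be replaced by arbitrary terms. For an equivalence relation $\theta$ on variables, $t\theta$ is obtained from $t$ by replacing each variable by a representative of its class.

For a binary symbol $g$, idempotency (I) is $g(x,x)\approx x$, nilpotency (N) is $g(x,x)\approx 0$, and the unit law (U) consists of $g(x,0)\approx x$ and $g(0,x)\approx x$. We denote by $\LA$ the theory of $\mathbb{Q}$-vector spaces. Its symbols are $+$, the zero vector $\mathbf 0$ and the rational scalars, and they do not belong to $\F$.

A \emph{program} is a finite directed graph with an entry node and an exit node, whose edges carry simultaneous assignments of terms to variables from a finite set $Y$. A \emph{parameter} is a variable that is never assigned. A path $\pi$ determines a substitution $\sigma_\pi$ that expresses the values at its end by the values at its start. As maps on terms, $\sigma_{\pi\pi'}=\sigma_\pi\circ\sigma_{\pi'}$.

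An \emph{assertion} is an equation $u\approx v$ with $u,v\in Y$. A \emph{counterexample} is a path $\pi$ from entry to exit with $\sigma_\pi(u)\not\approx_E\sigma_\pi(v)$. The assertion is \emph{valid} if it has no counterexample. Equivalently, it holds at the exit in every model of $E$ and for all initial values. For fixed $E$, the problem $\Valid(E)$ asks whether a given assertion of a given program is valid. When measuring complexity, we write $n$ for the input size and $k$ for $|Y|$.

A problem is \emph{in Ackermann} if it can be solved in time $\mathrm{Ack}(p(n))$ for a primitive recursive function $p$. Completeness refers to primitive recursive reductions~\cite{Sch}. A \emph{reset counter machine} is a finite automaton with counters in $\mathbb{N}$, initially zero. Each transition increments a counter, decrements a positive counter, or sets a counter to zero.

\begin{thm}[\cite{Schn}; see also Theorem 2 in~\cite{Jan}]\label{thm:rcm}
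It is Ackermann-hard to decide whether a reset counter machine can reach a given control state.
\end{thm}

A lexicographically decreasing sequence is a bad sequence in the sense of Dickson's lemma. The known bounds on bad sequences therefore give the following.

\begin{thm}[\cite{FFSS,Sch}]\label{thm:length}
Fix a primitive recursive function $\gamma$. Consider strictly lexicographically decreasing sequences in $\mathbb{N}^d$ whose $i$-th member has entries at most $\gamma(n+i)$. Their length is at most $\mathrm{Ack}(p(n+d))$ for a primitive recursive function $p$.
\end{thm}

\section{Assertion checking modulo shallow theories}

\subsection{Disjunctive theories}

\begin{defn}\label{def:disj}
A \emph{witness} for $E$ consists of terms $s,t$ over a finite set $Z$ of variables and equivalence relations $\theta_1,\theta_2$ on $Z$, such that $\theta_1\cap\theta_2$ is the identity and
\[
s\not\approx_E t,\qquad s\theta_1\approx_E t\theta_1,\qquad s\theta_2\approx_E t\theta_2 .
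\]
The theory is \emph{disjunctive} if it has a witness, and \emph{conjunctive} otherwise.
\end{defn}

\begin{exam}\label{ex:perm}
Suppose that $w(x_1,\ldots,x_m)\approx_E w(x_{\rho(1)},\ldots,x_{\rho(m)})$, where $w$ is any term and the permutation $\rho$ moves an essential variable. Let $y_i$ be $x_i$ if $\rho(i)=i$, and a fresh variable otherwise. Let $\theta_1$ identify each $y_i$ with $x_i$, and let $\theta_2$ identify each $y_i$ with $x_{\rho(i)}$. Then $w(\bar x)$ and $w(\bar y)$ form a witness. They are inequivalent because an essential variable of the first is absent from the second.
\end{exam}

A trivial theory is conjunctive and makes every assertion valid. We \emph{normalize} a nontrivial finite shallow theory in three steps. We name the ground subterms of its axioms by new constants, which makes it flat. We keep one constant from each class of equivalent constants. Finally, we add a free constant if there is no constant at all. New constants can be replaced by the ground terms they name, or by a parameter in the last step. So these steps change neither disjunctiveness nor, up to polynomial time reductions, the problem $\Valid(E)$.

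Until Section~\ref{sec:class}, $E$ is normalized unless stated otherwise, and $K$ is its set of constants.

A flat term is \emph{proper} if it is not equivalent to a variable or a constant. An improper flat term is equivalent to exactly one element of $K$ or to exactly one of its own variables. Given a set $\Omega\supseteq K$, we form flat terms \emph{over} $\Omega$ by treating the elements of $\Omega\setminus K$ as variables. Equivalence of such terms is unaffected by enlarging $\Omega$, so we identify their classes accordingly. This gives a layered description of the free algebras, of a kind that is familiar for shallow theories (cf.~\cite{CHJ}).

\begin{defn}
Let $X$ be a set of generators. The \emph{atoms} of height $0$ are the elements of $X\cup K$. Let $\Omega_h$ be the set of atoms of height at most $h$. The atoms of height $h+1$ are the classes of proper flat terms over $\Omega_h$ that have not appeared earlier. Put $\A(X)=\bigcup_h\Omega_h$. The value of $f(a_1,\ldots,a_m)$ is its class if this flat term is proper, and otherwise the element to which it is equivalent.

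The algebra $\V(X)$ is defined in the same way, except that $\Omega_h$ is the $\mathbb{Q}$-vector space whose basis is the set of atoms of height at most $h$.

In both cases, $\hgt(a)$ is the least $h$ with $a\in\Omega_h$. Atoms of positive height are \emph{compound}. The \emph{support} $\supp(a)$ of a compound atom is the set of essential variables of its representatives.
\end{defn}

\begin{lem}\label{lem:free}
\begin{enumerate}[label=(\roman*),nosep]
\item $\A(X)$ and $\V(X)$ are the free models on $X$ of $E$ and of $E\cup\LA$, respectively.
\item A compound atom $a$ has a representative with arguments in $\supp(a)\cup K$. Its height is $1+\max\{\hgt(b)\mid b\in\supp(a)\}$, where $\max\emptyset=0$.
\item Let a homomorphism $\sigma$ between two of these algebras be injective on a set $\Omega\supseteq K$. Then $\sigma$ maps the compound atoms $a$ with support in $\Omega$ injectively to compound atoms, and $\supp(\sigma a)=\sigma(\supp a)$.
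\item $E$ and $E\cup\LA$ entail the same equations over $\F$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The value of a flat term depends only on its class. The two sides of an instance of a flat axiom are equivalent flat terms, so both algebras satisfy $E$. They are generated by $X$. A map from $X$ to a model extends by induction on height, by evaluating a representative of each atom and, for $\V(X)$, extending linearly. Equivalent flat terms have the same value in the model. Hence the extension is well defined and is a homomorphism.

(ii) Every representative contains the whole support, and its other variables can be replaced by a constant.

(iii) The map $\sigma$ fixes $K$ and sends $\Omega\setminus K$ injectively to elements outside $K$. It therefore acts on flat terms over $\Omega$ as a renaming of variables.

(iv) By (iii) and induction on height, the natural map $\A(X)\to\V(X)$ is injective.
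\end{proof}

Since $E$ is fixed, equivalence of flat terms is given by a finite table. Terms can thus be evaluated and compared in either algebra in elementary time.

Put $\A^*(X)=\A(X)\setminus K$. A witness is \emph{stable} if $s$ and $t$ evaluate to distinct compound atoms under every injective assignment $Z\to\A^*(X)$, for every $X$.

\begin{lem}\label{lem:crit}
The theory $E$ is conjunctive if and only if the following conditions hold.
\begin{enumerate}[label=(C\arabic*),nosep]
\item If $t$ is a proper flat term, then so is every $t\theta$.
\item For proper flat terms $s,t$, the equivalence relations $\theta$ on their variables with $s\theta\approx_E t\theta$ are closed under intersection.
\end{enumerate}
If $E$ is disjunctive, then it has a stable witness and a proper flat term with at least two essential variables.
\end{lem}
\begin{proof}
Suppose that (C1) fails for a term $w$. We may assume that its variables $x_1,\ldots,x_m$ are all essential. Then $w(x,\ldots,x)$ is equivalent to $x$ or to a constant $c$, and $m\ge2$. Take a matrix of variables $z_{ij}$ with $1\le i,j\le m$, and put
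\begin{align*}
s&=w\bigl(w(z_{11},\ldots,z_{1m}),\ldots,w(z_{m1},\ldots,z_{mm})\bigr),\\
t&=w\bigl(w(z_{11},\ldots,z_{m1}),\ldots,w(z_{1m},\ldots,z_{mm})\bigr).
\end{align*}
If all variables of row $i$ are identified to $z_i$, for each $i$, then both terms become equivalent to $w(z_1,\ldots,z_m)$, or both to $c$. The same holds for columns. Under an injective assignment into $\A^*(X)$, the $2m$ inner terms are compound atoms with distinct supports. So $s$ and $t$ are compound atoms with distinct supports, and we have a stable witness.

Suppose that (C1) holds and (C2) fails for $s,t,\theta_1,\theta_2$. After identifying variables according to $\theta_1\cap\theta_2$, we have a witness made of proper flat terms. It is stable, since an injective assignment into $\A^*(X)$ is a renaming. If $s$ and $t$ each had at most one essential variable, then some $\theta_i$ would identify no two of these variables. This would give $s\approx_E t$. So one of them has at least two.

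Conversely, assume (C1) and (C2). Let $\theta_1\cap\theta_2$ be the identity on $Z$, and let $\sigma_i:\A(Z)\to\A(Z/\theta_i)$ be the induced maps. By (C1) and induction on height, they send compound atoms to compound atoms. We show by induction on the larger height that $\sigma_1a=\sigma_1b$ and $\sigma_2a=\sigma_2b$ imply $a=b$. This excludes a witness.

The claim is clear unless both $a$ and $b$ are compound. In that case choose representatives as in Lemma~\ref{lem:free}(ii). They become equivalent under the kernel of each $\sigma_i$ on their nonconstant arguments. By induction, the two kernels intersect in the identity. Hence $a=b$ by (C2).
\end{proof}

\subsection{The lower bound}

The following lemma applies to any theory, shallow or not.

\begin{lem}\label{lem:hard}
Let $(s,t,\theta_1,\theta_2)$ be a witness over $Z$ for a theory $E$. Let $\pair xy$ be a term, possibly with parameters. Suppose that there are a model $M$ of $E$, values for the parameters, a set $D\subseteq M$ and an element $a\in D$ such that:
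\begin{enumerate}[label=(\roman*),nosep]
\item $\pair\cdot\cdot$ maps $D\times D$ injectively into $D\setminus\{a\}$;
\item $s$ and $t$ take distinct values in $D$ under every injective assignment $Z\to\pair DD$.
\end{enumerate}
Then $\Valid(E)$ is Ackermann-hard.
\end{lem}
\begin{proof}
Let $m=|Z|$. Number the classes of $\theta_1$ and of $\theta_2$, and let $i(z),j(z)\le m$ be the numbers of the two classes of $z\in Z$. Write $[x,y]_i$ for the $m$-tuple, made of nested pairs, with $y$ in place $i$ and $x$ elsewhere. Obtain $L(p,q,u,v)$ and $R(p,q,u,v)$ from $s$ and $t$ by the substitution
\[
z\mapsto\pair{[p,q]_{i(z)}}{[u,v]_{j(z)}} .
\]
If $u=v$, this assignment is constant on the classes of $\theta_1$. If $p=q$, it is constant on those of $\theta_2$. If $p\ne q$ and $u\ne v$ all lie in $D$, then it is injective, because $i(z)$ and $j(z)$ determine $z$. Therefore:
\begin{enumerate}[label=(\alph*),nosep]
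\item in every model of $E$, if $p=q$ or $u=v$, then $L=R$;
\item in $M$, if $p\ne q$ and $u\ne v$ lie in $D$, then $L$ and $R$ are distinct elements of $D$.
\end{enumerate}

Put $S(x)=\pair xx$. By (i), the elements $a,S(a),S^2(a),\ldots$ are distinct. Given a reset counter machine, take its control graph, add a new entry node, and translate its instructions as in Figure~\ref{fig:red}. Here $a$ is a further parameter. The exit is the target state, and the assertion is $u\approx v$.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
ENTRY: & $u:=a$,\quad $v:=S(a)$,\quad $p_c:=a$ and $q_c:=a$ for every counter $c$\\[3pt]
INCREMENT $c$: & $p_c:=S(p_c)$\\[3pt]
DECREMENT $c$: & $(q_c,u,v):=\bigl(S(q_c),\,L(p_c,q_c,u,v),\,R(p_c,q_c,u,v)\bigr)$\\[3pt]
RESET $c$: & $p_c:=q_c$
\end{tabular}}
\caption{Translation of a reset counter machine into a program}\label{fig:red}
\end{figure}

As long as a path is a legal run, $p_c$ and $q_c$ hold terms $S^i(a)$ and $S^j(a)$, where $i-j$ is the value of $c$. If a legal run reaches the target, then $u\ne v$ holds throughout in $M$ by (b), and the assertion is invalid. Otherwise every path to the exit contains an illegal decrement. At the first one we have $p_c=q_c$, so by (a) we have $u=v$ from then on, in every model. The assertion is then valid. The claim follows from Theorem~\ref{thm:rcm}, since Ackermann is closed under complement.
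\end{proof}

\begin{thm}\label{thm:lower}
$\Valid(E)$ is Ackermann-hard if $E$ is a disjunctive finite shallow theory. It is also Ackermann-hard for any disjunctive theory whose signature is extended by a new free binary symbol.
\end{thm}
\begin{proof}
In the first case, normalize $E$. Lemma~\ref{lem:crit} gives a stable witness and a proper flat term $w(x_1,\ldots,x_m)$ with $m\ge2$ variables, all essential. Let $X$ consist of distinct generators $a,a_2,\ldots,a_m,b_2,\ldots,b_m$. Take $M=\A(X)$, and let $D$ consist of $a$ and the compound atoms. Put
\[
\alpha(x)=w(x,a_2,\ldots,a_m),\quad \beta(y)=w(y,b_2,\ldots,b_m),\quad
\pair xy=w(\alpha(x),\beta(y),a_3,\ldots,a_m).
\]
For $x,y\in D$, each of these applications of $w$ has distinct nonconstant arguments. Its value is thus a compound atom whose support is the set of those arguments. Within $\supp\pair xy$, the atom $\alpha(x)$ is the one with $a_2$ in its support, and $\beta(y)$ is the one with $b_2$. Their supports determine $x$ and $y$. This proves condition (i) of Lemma~\ref{lem:hard}, and stability gives (ii).

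In the second case, let $D=M$ be the free model of the original theory on countably many generators, one of which is $a$. Interpret the new symbol as an injection of $M\times M$ into the other generators. Both conditions follow.
\end{proof}

\subsection{The Ackermann upper bound}

We work in $\V$, where an equation has the form $e=\mathbf 0$. The \emph{cost} of $e\in\V(Y)$ is the least number of gates labelled by nonconstant symbols of $\F$ in a circuit for $e$. Linear operations are not counted. The cost of a homomorphism $\tau:\V(Y)\to\V(Z)$ is defined likewise, using one circuit for all $\tau(y)$. Cost is subadditive under application and composition.

The next lemma covers the solutions of a nontrivial equation by a bounded number of families with one variable fewer.

\begin{lem}\label{lem:cover}
There is an elementary function $g$, depending only on $E$, with the following property. Let $e\in\V(Y)$ be nonzero and of cost at most $c$. There is a set $T$ of at most $g(c)$ homomorphisms $\tau:\V(Y)\to\V(Z)$, with $|Z|=|Y|-1$ and cost at most $c$, such that every homomorphism $\sigma:\V(Y)\to\V(X)$ with $\sigma(e)=\mathbf 0$ has the form $\sigma'\circ\tau$ for some $\tau\in T$. If $Y$ is empty, so is $T$.
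\end{lem}
\begin{proof}
Let $\At(e)$ be the least set that contains the compound atoms with nonzero coefficient in $e$ and, with each atom $a$, those with nonzero coefficient in an element of $\supp(a)$. In any circuit for $e$, each member of $\At(e)$ is the value of a counted gate. Hence $|\At(e)|\le c$. Put
\[
\Arg(e)=K\cup\bigcup_{a\in\At(e)}\supp(a),\qquad
\Delta=\{e\}\cup\{b-b'\mid b,b'\in\Arg(e),\ b\ne b'\}.
\]
Given $\sigma$ with $\sigma(e)=\mathbf 0$, choose $d\in\Delta$ of least height with $\sigma(d)=\mathbf 0$. Then $d\neq\mathbf 0$, $\At(d)\subseteq\At(e)$ and $\Arg(d)\subseteq\Arg(e)$.

The map $\sigma$ is injective on $\Arg(d)$. This is clear if $\At(d)$ is empty. Otherwise, all differences of elements of $\Arg(d)$ have smaller height than $d$, and it follows from the choice of $d$. By Lemma~\ref{lem:free}(iii), $\sigma$ sends the members $a_1,\ldots,a_m$ of $\At(d)$ to distinct compound atoms and preserves their supports. Number them so that $\hgt(\sigma a_1)\le\cdots\le\hgt(\sigma a_m)$.

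Let $W$ be the span of $Y\cup K\cup\At(d)$, of dimension $|Y|+|K|+m$. Consider the following list, in which each set is written in an order fixed in advance:
\[
d,\quad K,\quad \supp(a_1),\ a_1,\quad\ldots,\quad\supp(a_m),\ a_m,\quad Y .
\]
Its entries lie in $W$ and span $W$. Select a basis greedily from left to right.

The entry $d$ is selected. So is every element of $K$, since $\sigma$ kills $d$ and fixes $K$. Every $a_j$ is selected as well, because the atom $\sigma a_j$ has coefficient zero in the image of every earlier entry. Indeed, such an image is zero, a constant, a different atom, or an element of $\supp(\sigma a_i)$ with $i\le j$. In the last case its height is less than $\hgt(\sigma a_j)$. It follows that exactly $|Y|-1$ other entries $b_1,\ldots,b_{|Y|-1}$ are selected. In particular, $Y$ is not empty.

Build a circuit over $Z=\{z_1,\ldots,z_{|Y|-1}\}$ with one node for each entry, from left to right:
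\begin{itemize}[nosep]
\item the node for $d$ is $\mathbf 0$, the node for a constant is that constant, and the node for $b_i$ is $z_i$;
\item the node for $a_j$ applies a fixed representative of $a_j$ to the nodes for $\supp(a_j)\cup K$;
\item an unselected entry is a linear combination of earlier selected entries, and its node is the same combination of their nodes.
\end{itemize}
Let $\tau(y)$ be the value of the node for $y$, and put $\sigma'(z_i)=\sigma(b_i)$. By induction along the list, $\sigma'$ sends each node to the $\sigma$-image of its entry. Thus $\sigma=\sigma'\circ\tau$. The circuit has cost $m\le c$ and depends only on $d$ and the numbering of $\At(d)$. If $r$ is the largest arity in $\F$, we may take $g(c)=(1+(rc+|K|)^2)\,c!$.
\end{proof}

\begin{thm}\label{thm:upper}
For every finite shallow theory $E$, both $\Valid(E)$ and $\Valid(E\cup\LA)$ are in Ackermann.
\end{thm}
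\begin{proof}
We may assume that $E$ is normalized. By Lemma~\ref{lem:free}(iv), it suffices to treat $E\cup\LA$. We bound the length $\ell$ of a shortest counterexample.

For $0\le i\le\ell$, let $\nu_i$ be the node $i$ steps before its end, and let $\sigma_i$ be the substitution of the prefix ending there. Let $e_i\in\V(Y)$ be the image of $u-v$ under the substitution of the remaining $i$ edges. Then $e_i$ has cost at most $ni$, and $\sigma_i(e_i)\ne\mathbf 0$. If $i<j$ and $\nu_i=\nu_j$, then $\sigma_j(e_i)=\mathbf 0$, since otherwise deleting the cycle would give a shorter counterexample.

We construct finite sets $\mathcal S_i$ of pairs $(\nu,\tau)$, where $\nu$ is a node and $\tau:\V(Y)\to\V(Z)$. We call $|Z|$ the dimension of the pair. The invariant is that, for each $j\ge i$, the map $\sigma_j$ factors through some $\tau$ with $(\nu_j,\tau)\in\mathcal S_i$. Let $\mathcal S_0$ contain $(\nu,\mathrm{id})$ for each node $\nu$.

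At step $i$, choose $(\nu_i,\tau)\in\mathcal S_i$ such that $\sigma_i$ factors through $\tau$. Then $\tau(e_i)\ne\mathbf 0$. Replace this pair by the pairs $(\nu_i,\tau'\circ\tau)$, where $\tau'$ ranges over the set that Lemma~\ref{lem:cover} gives for $\tau(e_i)$. The invariant persists: if $j>i$, $\nu_j=\nu_i$ and $\sigma_j=\sigma'\circ\tau$, then $\sigma'$ kills $\tau(e_i)$ and so factors through some $\tau'$.

At step $i$, a cost $c$ grows to at most $2c+ni$. By induction, all maps in $\mathcal S_i$ have cost at most $n(2^i-i-1)$. Hence $|\mathcal S_i|\le n+i\,g(n2^i)$. Now list the numbers of pairs in $\mathcal S_i$ of dimensions $k,k-1,\ldots,0$. These vectors decrease strictly in the lexicographic order, and their entries are bounded by an elementary function of $n+i$. Theorem~\ref{thm:length} gives an Ackermannian bound on $\ell$. It remains to evaluate all paths up to that length.
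\end{proof}

\subsection{Conjunctive theories}

Here $E$ is conjunctive. An \emph{operation} is a proper flat term $t(x_1,\ldots,x_m)$ whose variables are all essential. There are finitely many operations up to renaming, and every compound atom is an operation applied to its support.

\begin{lem}\label{lem:conj}
Let all arguments range over $\A^*(X)$.
\begin{enumerate}[label=(\roman*),nosep]
\item For an operation $t$, the value $t(a_1,\ldots,a_m)$ is a compound atom with support $\{a_1,\ldots,a_m\}$, even if some arguments coincide.
\item For operations $s,t$, the equation $s(\bar a)=t(\bar b)$ either never holds or is equivalent to a fixed conjunction of equalities between arguments.
\item Every operation is injective on tuples.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The value is compound by (C1). Suppose that a class $C$ of $\theta$ gives an inessential variable of $t\theta$. Obtain $t'$ from $t$ by replacing each $x\in C$ by a fresh $x'$. Let $\theta_1$ have the classes of $\theta$ and the class $\{x'\mid x\in C\}$. Let $\theta_2$ identify only each $x\in C$ with $x'$. Both relations make $t$ and $t'$ equivalent, and they intersect in the identity. By (C2) we get $t\approx_E t'$, although the variables in $C$ are essential in $t$. This is a contradiction.

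(ii) The truth of the equation depends only on the equality pattern of $(\bar a,\bar b)$. The patterns for which it holds are closed upwards and, by (C2), under intersection.

(iii) The conjunction for $t(\bar a)=t(\bar b)$ holds when $\bar a=\bar b$ is a tuple of distinct generators. So its nontrivial equalities have the form $a_i=b_i$. None of these is missing, because all variables are essential.
\end{proof}

By adding temporary variables, we put programs in a form where each edge carries one assignment $y:=y'$, $y:=c$ or $y:=f(y_1,\ldots,y_m)$. The numbers $n$ and $k$ now refer to this form.

\begin{lem}\label{lem:short}
An invalid assertion has a counterexample of length less than $n(k+1)(|K|+1)^k$. If no constant occurs in $E$, then $\Valid(E)$ is decidable in polynomial time.
\end{lem}
\begin{proof}
The \emph{type} of a value is the value itself if it lies in $K$, and $*$ otherwise. Initially all variables have type $*$. In the right-hand side of an assignment, replace each variable of constant type by that constant. The result is equivalent to a constant, to a variable of type $*$, or to an operation on such variables. By Lemma~\ref{lem:conj}(i), the old types determine the new type.

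Store the types in the control state, and skip assignments whose result has constant type. This gives a program with $N\le n(|K|+1)^k$ nodes whose variables always hold values in $\A^*(Y)$. Variables of type $*$ hold the same values as before. At a copy of the exit, the assertion is true, is false, or remains $u\approx v$, depending on the types.

If no constant occurs in $E$, first replace the constants of the program by parameters. A term without constants cannot be equivalent to a free constant in a nontrivial theory. So only the type $*$ arises, and we may take $N\le n$.

Below, substitutions map $Y$ into $\A^*(Y)$. We first prove an elimination property: \emph{distinct $a,b\in\A^*(Y)$ either have no unifier, or there are subterms $y,r$ of $a$ or $b$, with $y$ a variable not occurring in $r$, such that every unifier $\sigma$ satisfies $\sigma(y)=\sigma(r)$.} Here elements are viewed as terms built from operations. While both elements are compound, Lemma~\ref{lem:conj}(ii) either excludes a unifier or gives a pair of distinct arguments that every unifier must equate. The larger height decreases. We end with a variable $y$ and an element $r\ne y$. If $y$ occurs in $r$, then $\hgt(\sigma y)<\hgt(\sigma r)$ for all $\sigma$ by Lemmas~\ref{lem:conj}(i) and~\ref{lem:free}(ii), so there is no unifier.

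Now propagate conditions backwards. A condition is an equation or \emph{false}. Each node $\nu$ starts out open, with the substitution $\tau_\nu=\mathrm{id}$. Offer each copy of the exit its assertion, unless that is true. A condition offered to $\nu$ is handled as follows.
\begin{enumerate}[nosep]
\item Discard it if $\nu$ is closed or if it is an equation unified by $\tau_\nu$. Otherwise accept it and perform steps 2 and 3.
\item Apply the elimination property to its image under $\tau_\nu$. If the condition is \emph{false} or has no unifier, close $\nu$. Otherwise replace $\tau_\nu$ by $[y\mapsto r]\circ\tau_\nu$.
\item For each edge into $\nu$, apply the substitution of that edge to the accepted condition, and offer the result to the source of the edge.
\end{enumerate}
Any $\sigma$ that satisfies the conditions accepted at $\nu$ has $\sigma=\sigma\circ\tau_\nu$, and there is no such $\sigma$ if $\nu$ is closed. Thus discarded conditions follow from accepted ones.

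If nothing is accepted at the entry, then induction on the length of a path $\pi$ from the entry shows that $\sigma_\pi$ satisfies every condition offered at its end. The assertion is then valid. Otherwise, the first condition accepted at the entry is not satisfied by the identity, and the path that produced it is a counterexample.

Each acceptance eliminates a variable or closes the node, so there are at most $N(k+1)$ acceptances. Every suffix of the path of an accepted condition also gave an acceptance. Hence these paths have length less than $N(k+1)$.

For the running time, store terms as directed acyclic graphs. Each condition has size polynomial in $N$ and $k$. Represent $\tau_\nu$ within the union of the graphs accepted at $\nu$, by redirecting $y$ to $r$ at each elimination. Equality of graph nodes is decided bottom-up by Lemma~\ref{lem:conj}(ii). The total time is polynomial in $N$ and $n$.
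\end{proof}

The terms along a counterexample may be too large to store. We replace them by fingerprints. Fix a list $t_1,t_2,\ldots$ of the operations. By Lemma~\ref{lem:conj}(iii), each class of proper flat terms over any set has a unique \emph{canonical form} $t_j(a_1,\ldots,a_m)$, where the $a_i$ are distinct nonconstant elements and $j$ is least possible. Canonical forms commute with renamings.

Define polynomials $\Phi_a$ for $a\in\A^*(Y)$ by
\[
\Phi_y=z_y\quad(y\in Y),\qquad
\Phi_a=z_{h,j,0}+\sum_{i=1}^m z_{h,j,i}\,\Phi_{a_i},
\]
where $a$ has height $h$ and canonical form $t_j(a_1,\ldots,a_m)$. The indeterminates $z_y$ have \emph{level} $0$, and $z_{h,j,i}$ has level $h$.

Over every field, distinct elements have distinct polynomials. Indeed, the unique monomial of degree one gives $y$ or $(h,j)$, and $\Phi_{a_i}$ is the coefficient of $z_{h,j,i}$. The next lemma evaluates these polynomials at a point with a short description. Its proof is the basis isolation argument of~\cite{AGKS}, which we include because we need the explicit form of the point.

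\begin{lem}\label{lem:hash}
Let $H=2^d$. Let $\Gamma\subseteq\A^*(Y)$ contain $Y$, contain the support of each of its compound atoms, and have fewer than $H$ elements. Number the indeterminates of level less than $H$ as $z_1,\ldots,z_\kappa$, where $\kappa=O(H)$. There are primes $p,q_0,\ldots,q_d\le H^{O(1)}$ and $\xi_0,\ldots,\xi_d\in\mathbb F_p$ such that the values $\Phi_a(\zeta)$, $a\in\Gamma$, are pairwise distinct, where
\[
\zeta_e=\prod_{j=0}^d \xi_j^{\,(2^e\bmod q_j)}\qquad(1\le e\le\kappa).
\]
\end{lem}
\begin{proof}
The primes $q_j$ chosen below are at most some $Q=H^{O(1)}$ that does not depend on the field. Fix a prime $p=H^{O(1)}$ with $p>H^3(d+1)Q$, and work over $\mathbb F_p$.

All heights in $\Gamma$ are less than $H$. Consider vectors with a coordinate for each $a\in\Gamma$ and an extra coordinate holding $1$. Let $M_h$ be the matrix that updates the coordinates of height $h$ by the defining formula for $\Phi_a$ and keeps the others. It has order at most $H$, and its entries are affine in the indeterminates of level $h$. Each $\Phi_a-\Phi_b$ is obtained by applying a linear functional to $M_{H-1}\cdots M_0$. We view products of these matrices as multilinear polynomials with matrix coefficients.

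For a monomial $\mu$, let $w_j(\mu)$ be the sum of $2^e\bmod q_j$ over its indeterminates $z_e$. Distinct multilinear monomials have distinct sums $\sum 2^e<2^{\kappa+1}$, whose difference has at most $\kappa+1$ prime divisors. So, for any $b$ monomials, one of the first $(\kappa+1)b^2$ primes is a choice of $q_j$ that gives them distinct values of $w_j$.

We choose $q_0,q_1,\ldots$ in turn. At stage $j$, the weight of a monomial is $(w_0,\ldots,w_j)$, ordered lexicographically. Divide $M_{H-1}\cdots M_0$ into consecutive blocks of $2^j$ factors. We ensure that each block has a set $B$ of at most $H^2$ monomials of distinct weights, such that the coefficient of every monomial outside $B$ is a linear combination of the coefficients of strictly lighter members of $B$.

At stage $0$, the \emph{candidates} of a block are all its monomials. At stage $j>0$, they are the products $\mu\mu'$ with $\mu$ and $\mu'$ in the sets of its two halves. The halves use disjoint indeterminates, so coefficients multiply and weights add. Hence the coefficient of a noncandidate is spanned by those of strictly lighter candidates. There are $O(H^5)$ candidates in all. Choose $q_j$ to separate them. In each block, scan the candidates in increasing weight, and keep those whose coefficient is independent of the earlier ones. This gives the required set $B$.

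At stage $d$ there is one block. For $a\ne b$, the polynomial $\Phi_a-\Phi_b$ is nonzero, so some member of $B$ occurs in it. Let $\mu$ be the lightest such member. No other monomial of the same weight occurs, since its matrix coefficient is spanned by those of lighter members of $B$. Thus $\Phi_a(\zeta)-\Phi_b(\zeta)$ is a nonzero polynomial in $\xi_0,\ldots,\xi_d$, of degree at most $H(d+1)Q$. The product over all pairs has degree less than $p$, so it is nonzero at some point of $\mathbb F_p^{d+1}$.
\end{proof}

\begin{thm}\label{thm:pspace}
If $E$ is a conjunctive finite shallow theory, then $\Valid(E)$ is in PSPACE.
\end{thm}
\begin{proof}
Let $H=2^d$ be the least power of two above $k+n(k+1)(|K|+1)^k$, so that $d=O(n)$. Guess numbers $p,q_j,\xi_j$ within the bounds of Lemma~\ref{lem:hash}. They take $O(d^2)$ bits, and each $\zeta_e$ can be computed from them in polynomial time.

Define an algebra $M$ on the disjoint union of $K$ and $\{0,\ldots,H-1\}\times\mathbb F_p$. An improper flat term over $M$ evaluates to the element to which it is equivalent. A proper one with canonical form $t_j((h_1,\alpha_1),\ldots,(h_m,\alpha_m))$ evaluates to
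\[
\Bigl(h,\ \zeta_{h,j,0}+\sum_i\zeta_{h,j,i}\,\alpha_i\Bigr),\qquad h=\min\{H-1,\ 1+\max_i h_i\}.
\]
The value depends only on the class of the flat term. Hence $M$ is a model of $E$ for every guess.

Start with $y=(0,\zeta_y)$ for all $y\in Y$, and guess a path one edge at a time. Store only the current node and the $k$ current values in $M$. Accept if the exit is reached with $u\ne v$. This uses polynomial space, and acceptance shows that the assertion is invalid.

Conversely, take a counterexample as in Lemma~\ref{lem:short}. The set $\Gamma$ of nonconstant values that appear along it satisfies the hypotheses of Lemma~\ref{lem:hash}. Make the guess given by that lemma. By induction on height, the evaluation map $\A(Y)\to M$ sends each $a\in\Gamma$ to $(\hgt(a),\Phi_a(\zeta))$. Indeed, it maps $\supp(a)$ injectively to nonconstant elements, and so preserves the canonical form of $a$. The map is therefore injective on $\Gamma\cup K$, and the algorithm accepts. Savitch's theorem completes the proof.
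\end{proof}

\subsection{The classification}\label{sec:class}

\begin{thm}\label{thm:main}
Let $E$ be a finite shallow theory.
\begin{enumerate}[label=(\roman*),nosep]
\item If $E$ is disjunctive, then $\Valid(E)$ is Ackermann-complete.
\item If $E$ is conjunctive, then $\Valid(E)$ is in PSPACE. If, moreover, no constant occurs in $E$, then it is in polynomial time.
\end{enumerate}
Given $E$, one can decide which case holds.
\end{thm}
\begin{proof}
Part (i) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, and part (ii) from Theorem~\ref{thm:pspace} and Lemma~\ref{lem:short}. The word problem of shallow theories is uniformly decidable~\cite{CHJ,Nie}. So we can test triviality, normalize $E$, and check (C1) and (C2), which involve finitely many terms up to renaming.
\end{proof}

\begin{cor}\label{cor:kl}
Let $E$ consist of finitely many permutation equations and ground equations, possibly together with \textup{I}, \textup{N}, \textup{U}, $\mathrm I\cup\mathrm U$ or $\mathrm N\cup\mathrm U$ for a binary symbol $g$. If $E$ contains \textup{I}, \textup{N}, or a permutation equation with a nonidentity permutation, then $\Valid(E)$ is Ackermann-complete. Otherwise it is in PSPACE. For some set $E$ of ground equations, it is PSPACE-complete.
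\end{cor}
\begin{proof}
Interpret all constants as $0$ in $\{0,1\}$, and all other symbols as disjunction, except that $g$ is exclusive or if N is present. This is a model of $E$, and it shows that every argument of every symbol is essential. A nonidentity permutation then gives a witness by Example~\ref{ex:perm}. Under I or N, the term $g(x,y)$ violates (C1).

In the remaining case, adjoin infinitely many new elements to the initial model. Any extension of the operations that respects U, if present, gives a model of $E$. So, after normalization, a proper flat term containing a variable is equivalent to no other flat term, and only instances of U make a nonground term of depth one improper. Conditions (C1) and (C2) follow.

For the last claim, let $E$ be the four equations of the truth table of NAND. A program can store a configuration of a deterministic polynomial space machine in Boolean variables, and apply the next-configuration circuit in a loop. The assertion that the acceptance bit is $0$ is valid exactly when the machine does not accept.
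\end{proof}

\begin{cor}\label{cor:la}
Let $\F$ consist of free symbols, at least one of positive arity. Assertion checking is Ackermann-complete for $\F$ together with $\LA$, and for $\F$ together with one AC symbol $+$.
\end{cor}
\begin{proof}
Two terms built from $+$ and free symbols are equivalent modulo AC if and only if they are equivalent modulo $\LA$. Indeed, by induction, both conditions say that their multisets of summands agree up to equivalence. Theorem~\ref{thm:upper} therefore gives both upper bounds.

Let $h(x)$ be a free symbol applied to $(x,\ldots,x)$. Apply Lemma~\ref{lem:hard} with $D=M=\V(\{a\})$ and
\[
\pair xy=h\bigl(h(x)+h(y)+h(y)\bigr),\qquad s=z_{11}+z_{22},\qquad t=z_{12}+z_{21},
\]
where $\theta_1$ and $\theta_2$ identify variables along rows and columns. The vector $h(x)+2h(y)$ determines $x$ and $y$, so the pairing is injective. Its values are compound atoms, which are linearly independent. Both conditions of the lemma follow.
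\end{proof}

The corollary also holds when linear arithmetic is interpreted over $\mathbb Q$ itself, with a constant $1$ and arbitrary functions for the free symbols. To see this, treat $1$ as a free constant. Any finite subset of $\V(Y)$ is mapped injectively into $\mathbb Q$ by some linear functional sending $1$ to $1$, so an equation that fails in $\V(Y)$ also fails over $\mathbb Q$.

\section{Example of assertion checking modulo commutativity}

Let $f$ be commutative and let $\pair\cdot\cdot$ be free. Here the terms of Lemma~\ref{lem:hard} can be simplified to
\[
L=f(\pair pu,\pair qv),\qquad R=f(\pair pv,\pair qu).
\]
In the free algebra, the arguments of $L$ and $R$ agree in their given order exactly when $u=v$. They agree in the opposite order exactly when $p=q$. Put $S(x)=\pair xx$, and write $\mathit{dec}$ for the assignment $(q,u,v):=(S(q),L,R)$. Consider the following program, where $*$ is a nondeterministic choice.

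\begin{center}
\begin{tabular}{l}
1.\quad $(p,q,u,v):=(S^2(a),\,a,\,a,\,S(a))$\\
2.\quad \textbf{while} $*$ \textbf{do}\ \ \textbf{if} $*$ \textbf{then} $(\mathit{dec};\ p:=S(p))$ \textbf{else} $p:=q$\\
3.\quad $\mathit{dec};\ \mathit{dec};\ \mathit{dec}$\\
4.\quad \textbf{assert} $u\approx v$
\end{tabular}
\end{center}

Pulling the assertion back through line 3 gives a single equation. In the free algebra, it is equivalent to
\[
u=v\ \vee\ p=q\ \vee\ p=S(q)\ \vee\ p=S^2(q).
\]
Each alternative eliminates one variable, as in Lemma~\ref{lem:cover}. After the loop we have $p=S^2(q)$ if the second branch was never taken, and $p=q$ otherwise. So the assertion is valid, although none of the four alternatives holds on all paths. It becomes invalid if one $\mathit{dec}$ is removed from line 3, or if $f$ is not commutative.

Other shallow axioms can fall on either side. For $f(x,x,y)\approx f(x,y,y)$, the terms $f(z_{11},z_{12},z_{22})$ and $f(z_{11},z_{21},z_{22})$ form a witness under identification along rows and columns. Assertion checking is therefore Ackermann-complete. For $f(x,x)\approx g(x,x)$, the equation $f(x,y)=g(z,w)$ is equivalent to $x=y=z=w$, and both symbols are injective. Conditions (C1) and (C2) hold, and assertion checking takes polynomial time.

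\section{Conclusion}

We have shown that, for programs without guards or procedures, assertion checking modulo a fixed finite shallow theory is either Ackermann-complete or in PSPACE. The hard theories are those with a witness in the sense of Definition~\ref{def:disj}, which lets one equation express a disjunction of two equalities. A single nontrivial permutation equation provides a witness, although congruence closure modulo that equation takes polynomial time. The same methods determine the complexity for linear arithmetic with uninterpreted functions.

Two questions remain. We have not located each conjunctive theory with constants between polynomial time and PSPACE; this would include classifying assertion checking over all finite algebras. Also, our lower bound applies to every disjunctive theory once a free binary symbol is added, but our upper bounds cover only shallow theories, their unions with linear arithmetic, and AC with free symbols. Associativity without commutativity is not covered.

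\end{document}
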